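\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gr}{Gr}

\title{Blind basis adaptation for sparse networks: Sharp trade-offs between coherence and sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To recover sparse networks from time series, Novaes, Roque dos Santos and Pereira adapt a library of $m$ functions to the invariant measure. Their basis has arbitrarily small coherence and keeps the equations of motion sparse, but it is built from the unknown support. We determine the worst-case cost of adapting blindly, from the library and the measure alone. If the new basis spans the same space and has coherence at most $\eta$, sparsity grows by a factor of order $\min\{m,\eta^{-1}+m^{-1}\eta^{-4}\}$. This factor peaks at order $\eta^{-2}$ and then falls as the library grows. If the basis may span a larger space and $s$-sparse functions must remain $S$-sparse, the least coherence that can be guaranteed for libraries of all sizes is exactly $1/(2\lfloor S/s\rfloor-1)$. This value never meets the coherence condition for sparse recovery. The lower bounds hold for ill-conditioned Fourier libraries of ergodic phase dynamics with analytic invariant densities.
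\end{abstract}

\section{Introduction}

The connections in a network of oscillators are seldom observed directly and have to be inferred from the motion of the nodes. A common approach expands the velocity of each phase in a library of candidate functions and fits the coefficients \cite{KPR}. When each node has few neighbours, most coefficients vanish, and $L_1$ minimization can exploit this \cite{NS}. Its standard guarantees require the library to be nearly orthogonal along the trajectory. The dynamics need not cooperate: oscillators that move almost together give almost identical columns.

Novaes, Roque dos Santos and Pereira \cite{NRP} proposed to change the basis. For an ergodic system with an $s$-sparse equation, their Theorem~3 gives a basis of arbitrarily small coherence in which the equation is still $s$-sparse. Their recovery and stability results rest on this theorem. The basis is obtained by orthonormalizing the library with the $s$ active functions placed first. As they point out, this requires knowing the representation that one is trying to find.

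The requirement can be dropped when the measure has special structure. Orthogonal polynomials preserve sparsity, up to a factor, for uniformly sampled states \cite{STW} and for invariant measures close to a product \cite{PRS}. For Gaussian data, Kelner, Koehler, Meka and Rohatgi found good sparse changes of basis when the dependency graph has small treewidth. They also found covariances on which every preconditioned LASSO fails \cite{KKMR1,KKMR2}, and studied enlarged sets of features \cite{KKMR3}. These works bound sample sizes and running times. To our knowledge, the trade-off between coherence and sparsity for an arbitrary measure has not been determined.

In this work we determine it. We call an adaptation \emph{blind} if it uses only the library and the invariant measure, and we show the following.
\begin{itemize}
\item[(i)] Within the span of a library of $m$ functions, coherence $\eta$ can always be reached blindly, with sparsity multiplied by $O(\min\{m,\eta^{-1}+m^{-1}\eta^{-4}\})$. For every $m$ and $\eta$ some library requires this order (Theorem~\ref{thm:span}).
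\item[(ii)] If functions outside the span are allowed and $s$-sparse functions must remain $S$-sparse, the optimal coherence, in the worst case over libraries of all sizes, is exactly $1/(2\lfloor S/s\rfloor-1)$ (Theorem~\ref{thm:ext}).
\item[(iii)] For every $S$ there is a hierarchical network of phase oscillators on which no such basis has the restricted isometry property used in \cite{NRP} (Proposition~\ref{prop:tree}).
\end{itemize}
Thus the theorem of \cite{NRP} has a blind version, with a loss that does not depend on the size of the library. That loss is always large enough to defeat the recovery argument in the worst case. Our lower bounds concern coherence and restricted isometry, and do not exclude recovery by other means.

\section{Phase dynamics and basis functions}

\subsection{The basis functions}

Let $f$ be the time-one map of a flow on a torus, and let $\mu$ be an ergodic invariant probability measure with a density. As in \cite{NRP}, the network is recovered one node at a time. The phase $\varphi$ of the node obeys
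\begin{equation}\label{eq:node}
\dot\varphi=\omega+F,\qquad F=\sum_{i=1}^m w_i\psi_i .
\end{equation}
The \emph{library} $\cL_0=\{\psi_1,\dots,\psi_m\}$ consists of linearly independent real functions in $L_2(\mu)$. We treat $\omega$ as an offset and count only the terms of $F$. A function is \emph{$s$-sparse} in a family if it is a linear combination of at most $s$ of its members. Norms of functions are taken in $L_2(\mu)$, and norms of coefficient vectors are Euclidean.

\begin{definition}
An \emph{extended basis} for $\cL_0$ is a finite linearly independent family $\cL=\{\phi_1,\dots,\phi_M\}$ of unit vectors in $L_2(\mu)$ whose span contains $\cL_0$. It is an \emph{adapted basis} if $\spn\cL=\spn\cL_0$. Its \emph{inflation} $r(\cL)$ is the least $r$ such that every $\psi_i$ is $r$-sparse in $\cL$.
\end{definition}

A function that is $s$-sparse in $\cL_0$ is $r(\cL)s$-sparse in $\cL$, and no smaller factor works for all $s$.

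\medskip
\noindent{\bf Notation.} We write $\Psi w=\sum_i w_i\psi_i$ and $\Phi a=\sum_j a_j\phi_j$. There is a unique matrix $A$ with $\Psi=\Phi A$, and $r(\cL)$ is the largest number of nonzero entries in a column of $A$. The orthogonal projection onto a subspace $V$ is $P_V$.

\begin{definition}
The \emph{coherence} of $\cL$ is $\eta(\cL)=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. Its \emph{restricted isometry constant} $\delta_t(\cL)$ is the least $\delta$ such that
\[
(1-\delta)\|a\|^2\le\|\Phi a\|^2\le(1+\delta)\|a\|^2
\]
whenever $a$ has at most $t$ nonzero entries.
\end{definition}

Gershgorin's theorem gives
\begin{equation}\label{eq:gersh}
\delta_t(\cL)\le(t-1)\,\eta(\cL).
\end{equation}

\noindent{\bf From the measure to the data.} Let $\Theta(\cL)$ be the $n\times M$ matrix with entries $n^{-1/2}\phi_j(f^t(x_0))$, $0\le t<n$. By Birkhoff's theorem, $\Theta(\cL)^{\top}\Theta(\cL)$ converges to the Gram matrix of $\cL$ for almost every $x_0$. By Egorov's theorem the convergence is uniform outside a set of arbitrarily small measure. So $\eta(\cL)$ and $\delta_t(\cL)$ are the limits, for long time series, of the corresponding quantities for $\Theta(\cL)$.

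To recover an $S$-sparse function, \cite{NRP} arranges $(2S-1)\eta<\sqrt2-1$. This gives $\delta_{2S}<\sqrt2-1$, the hypothesis of Cand\`es' theorem \cite{Candes}. The classical coherence condition for exact recovery \cite{DE} is
\begin{equation}\label{eq:DE}
(2S-1)\,\eta<1 .
\end{equation}

\subsection{The measure need not reveal the connections}

A blind basis has to work for every equation that is compatible with $\mu$. The next proposition shows that every $F$ can be compatible with the same $\mu$. It also shows that Fourier modes can have any Gram matrix.

\begin{proposition}\label{prop:real}
\begin{itemize}
\item[(a)] Consider a smooth flow $\theta(t)$ on $\T^N$ that preserves a probability measure $\mu_0$ and has an ergodic time-one map. For any continuous $F$, add a node with $\dot\varphi=\omega+F(\theta)$. The enlarged flow preserves $\mu=\mu_0\times{\rm Leb}$, and its time-one map is ergodic for all but countably many $\omega$.
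\item[(b)] Let $G$ be a positive definite $m\times m$ matrix. There is an analytic flow on $\T^m$ as in (a), where $\mu_0$ has a positive analytic density, such that the Gram matrix of $\sin\theta_1,\dots,\sin\theta_m$ is a positive multiple of $G$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app}. The coherences and inflations available for a library depend only on its Gram matrix, up to a positive factor. Therefore each Gram matrix that we construct gives an example in ergodic phase dynamics. In part (b) only the equation being recovered is sparse. In the example of Section~\ref{sec:tree} the other equations are sparse as well.

\section{Adaptation within the span}

\subsection{The price of not knowing the support}

Let $r_*(m,\eta)$ be the least $r$ such that every library of $m$ functions, for every $\mu$, has an adapted basis with coherence at most $\eta$ and inflation at most $r$.

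\begin{theorem}[Cost of blind adaptation]\label{thm:span}
There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $0<\eta<1$,
\[
c\,\min\Big\{m,\ \frac1\eta+\frac1{m\eta^4}\Big\}\ \le\ r_*(m,\eta)\ \le\ C\,\min\Big\{m,\ \frac1\eta+\frac1{m\eta^4}\Big\}.
\]
The lower bound holds for $\cL_0=\{\sin\theta_1,\dots,\sin\theta_m\}$ and a system as in Proposition~\ref{prop:real}.
\end{theorem}

There are three regimes:
\[
r_*(m,\eta)\asymp
\begin{cases}
m, & m\le\eta^{-2},\\
m^{-1}\eta^{-4}, & \eta^{-2}\le m\le\eta^{-3},\\
\eta^{-1}, & m\ge\eta^{-3}.
\end{cases}
\]
In the first regime, orthonormalizing in an arbitrary order is optimal up to a constant. In the second, a longer library is cheaper to adapt. The lower bound follows from Propositions~\ref{prop:count} and~\ref{prop:code} below, and the upper bound is Proposition~\ref{prop:upper}.

Applying the upper bound with $\eta=\eta_0/2$, and then the theorems of Birkhoff and Egorov, gives the blind version of \cite[Theorem~3]{NRP}.

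\begin{coro}[Blind ergodic coherence]
Given $\mu$, $\cL_0$ and $\eta_0\in(0,1)$, there is an adapted basis $\cL$ with the following properties, where $C'$ is an absolute constant.
\begin{itemize}
\item[(i)] For every ergodic $f$ preserving $\mu$ and every $\varepsilon>0$, there are $n_0$ and a set of initial conditions of measure greater than $1-\varepsilon$ on which $\Theta(\cL)$ has coherence less than $\eta_0$ for all $n>n_0$.
\item[(ii)] For every $s$, each function that is $s$-sparse in $\cL_0$ is $C's/\eta_0^2$-sparse in $\cL$. It is $C's/\eta_0$-sparse if $m\ge\eta_0^{-3}$.
\end{itemize}
\end{coro}

\subsection{Blind adaptation inflates sparsity}

Both lower bounds use libraries that are nearly dependent. For a subspace $V\subset\R^m$ and $\kappa\in(0,1)$, let
\[
G_{V,\kappa}=P_V+\kappa^2P_{V^\perp}.
\]
A library with this Gram matrix satisfies
\begin{equation}\label{eq:gram}
\|\Psi w\|\ge\|P_Vw\|\quad\text{for all }w,\qquad
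\|\Psi w\|=\kappa\|w\|\quad\text{for }w\in V^\perp .
\end{equation}

The first bound combines Welch's rank inequality \cite{Welch} with a count of parameters, in the spirit of Valiant's argument for generic matrices \cite{Valiant}. We use the following facts about semialgebraic sets \cite[Chapters 4 and 6]{vdD}. Images under semialgebraic maps and closures do not increase dimension. A family of sets of dimension at most $e$, over a base of dimension $d$, has total dimension at most $d+e$. A semialgebraic family of nonempty sets has a semialgebraic selection.

\begin{proposition}\label{prop:count}
For $m\ge2$ and $0<\eta<1$ there is a Gram matrix for which every adapted basis with coherence at most $\eta$ has inflation at least $\frac1{20}\min\{m,m^{-1}\eta^{-4}\}$.
\end{proposition}

\begin{proof}
Put
\[
D=\Big\lceil\frac{m}{1+(m-1)\eta^2}\Big\rceil,\qquad p=\lfloor D/2\rfloor,\qquad q=D-p .
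\]
Then $2\le D\le m$ and $D\ge\frac12\min\{m,\eta^{-2}\}$. Hence
\[
\frac{pq}{m}\ge\frac{D^2}{5m}\ge\frac1{20}\min\{m,m^{-1}\eta^{-4}\}.
\]
Let $r$ be the largest integer with $rm<pq$. It suffices to exclude inflation at most $r$, and we may assume $r\ge1$.

\emph{Step 1: Choice of the subspace.} The $m\times m$ matrices with at most $r$ nonzero entries per column form a semialgebraic set of dimension at most $rm$. For each such $A$ select, semialgebraically, a $q$-dimensional subspace $W(A)$ spanned by right singular vectors for the $q$ smallest singular values. Let $\mathcal W$ be the closure of the set of these subspaces in the Grassmannian $\Gr(q,m)$. It is compact and has dimension at most $rm$.

The $p$-dimensional subspaces orthogonal to a given $W\in\mathcal W$ form a set of dimension $p(m-q-p)$. Those orthogonal to some member of $\mathcal W$ therefore form a set of dimension at most
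\[
rm+p(m-q-p)<p(m-p)=\dim\Gr(p,m).
\]
Fix $V\in\Gr(p,m)$ that is orthogonal to no member of $\mathcal W$.

\emph{Step 2: An incoherent basis has many large singular values.} Suppose that, along a sequence $\kappa\to0$, libraries $\Psi_\kappa$ with Gram matrices $G_{V,\kappa}$ have adapted bases $\Phi_\kappa$ with coherence at most $\eta$ and inflation at most $r$. Write $\Psi_\kappa=\Phi_\kappa A_\kappa$. The matrix $A_\kappa$ is square and invertible.

Along a subsequence, the Gram matrices of the $\Phi_\kappa$ converge to a positive semidefinite matrix $\Gamma$. It has unit diagonal, and its other entries are at most $\eta$ in modulus. By the Cauchy--Schwarz inequality for its eigenvalues,
\[
\rank\Gamma\ge\frac{({\rm tr}\,\Gamma)^2}{{\rm tr}\,\Gamma^2}\ge\frac{m}{1+(m-1)\eta^2}.
\]
So there are a $D$-dimensional subspace $U$ and $\sigma>0$ such that $\|\Phi_\kappa a\|\ge\sigma\|a\|$ for all $a\in U$ and all small $\kappa$ in the subsequence.

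\emph{Step 3: The change of basis locates the subspace.} The space $A_\kappa^{-1}U\cap V^\perp$ has dimension at least $D-p=q$. For $w$ in this space, \eqref{eq:gram} gives
\[
\sigma\|A_\kappa w\|\le\|\Psi_\kappa w\|=\kappa\|w\|.
\]
By the min-max principle, the $q$ smallest singular values of $A_\kappa$ are at most $\kappa/\sigma$. Since $\Phi_\kappa$ consists of $m$ unit vectors, every unit vector $w\in W(A_\kappa)$ satisfies
\[
\|P_Vw\|\le\|\Phi_\kappa A_\kappa w\|\le\sqrt m\,\kappa/\sigma .
\]
A limit point of the subspaces $W(A_\kappa)$ thus belongs to $\mathcal W$ and is orthogonal to $V$. This contradicts Step~1, so $G_{V,\kappa}$ has the required property for all small $\kappa$.
\end{proof}

For the second bound we take $V$ to be the kernel of a sparse matrix. This choice, and the observation that it forces dense rows in a change of basis, come from \cite{KKMR1}. We include a short argument because we need the conclusion in terms of coherence.

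\begin{proposition}\label{prop:code}
There is an absolute constant $c>0$ such that, for $m\ge2$ and $0<\eta<1$, there is a Gram matrix for which every extended basis with coherence at most $\eta$ has inflation at least $c\min\{m,\eta^{-1}\}$.
\end{proposition}

\begin{proof}
Inflation is at least $1$, and an extended basis for a library is also one for any part of it. So we may assume that $m$ is large and divisible by $4$. Gallager \cite[Chapter 2]{Gallager} proved that, for some absolute $\beta>0$ and all such $m$, there is a $\frac{3m}4\times m$ zero-one matrix $B$ with four ones per row such that every nonzero vector in its kernel over $\F_2$ has at least $\beta m$ nonzero entries.

Let $V$ be the real kernel of $B$, so $\dim V\ge m/4$. Every nonzero vector of $V$ also has at least $\beta m$ nonzero entries. Indeed, its support carries an integer kernel vector with coprime entries, which we may reduce modulo $2$.

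Let $r$ be the largest integer less than $\min\{\beta m/4,1/(8\eta)\}$, and assume $r\ge1$. Suppose that, along a sequence $\kappa\to0$, libraries with Gram matrices $G_{V,\kappa}$ have extended bases with coherence at most $\eta$ and inflation at most $r$. At most $rm$ basis functions are used. After discarding the others and padding with zero rows, we may take each $A_\kappa$ to be $rm\times m$.

By \eqref{eq:gersh}, $\delta_{4r}\le1/2$. The columns of $A_\kappa$ are therefore bounded, and a subsequence converges to a matrix $A$ with at most $r$ nonzero entries per column. If $b$ is a row of $B$, then $b\in V^\perp$ and $A_\kappa b$ has at most $4r$ nonzero entries. Hence
\[
\|A_\kappa b\|\le\sqrt2\,\|\Psi_\kappa b\|=2\sqrt2\,\kappa\to0 .
\]
So every row of $A$ lies in $V$.

On the other hand, \eqref{eq:gram} gives $\|P_Vw\|\le\sqrt{rm}\,\|A_\kappa w\|$ for all $w$, so $\rank A\ge m/4$. Thus $A$ has at least $m/4$ nonzero rows, each with at least $\beta m$ nonzero entries. This gives $rm\ge\beta m^2/4$, a contradiction.
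\end{proof}

\subsection{Long libraries are cheaper to adapt}

We first construct an incoherent family whose linear relations are generated by short ones. The ingredients are classical: the combs that are sparse in both the Dirac and Fourier bases \cite{DS}, the sign patterns of dual BCH codes \cite{MS}, and the polynomial graphs used by DeVore \cite{DeVore}. A \emph{relation} of a family is a coefficient vector for which the linear combination vanishes.

\begin{lemma}\label{lem:frame}
Let $k\ge8$ be a power of two, $K=k^2$ and $m\ge4K$. There are an integer $D\le m/2$ with $D^2\le\max\{4K^2,32m\}$, and a family of $m$ unit vectors in $\R^D$ containing the standard basis, such that
\begin{itemize}
\item[(i)] its coherence is at most $6/k$;
\item[(ii)] its space of relations has a basis of vectors with at most $2k$ nonzero entries.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: Blocks.} Let $H_{ax}=k^{-1/2}(-1)^{a\cdot x}$ be the orthogonal Walsh matrix of order $k$. Take $K$ distinct standard basis vectors, with arbitrary signs, and label them $g_{xy}$. The associated \emph{block} consists of the $K$ orthonormal vectors
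\[
w_{ab}=\sum_{x,y}H_{ax}H_{by}\,g_{xy}.
\]
Their nonzero coordinates are $\pm1/k$. For each pair $(a,y)$ they satisfy
\begin{equation}\label{eq:comb}
\sum_bH_{by}\,w_{ab}-\sum_xH_{ax}\,g_{xy}=0 .
\end{equation}
These $K$ relations have $2k$ terms each, and their coefficients on the $w_{ab}$ form an invertible matrix.

Our family will consist of the standard basis and $(m-D)/K$ blocks. The relations \eqref{eq:comb} of all the blocks are then $m-D$ independent vectors in a space of relations of dimension $m-D$. This gives (ii). It remains to choose $D\equiv m\pmod K$ and the blocks.

\emph{Step 2: The case $m\le K^4$.} Take $K\le D<2K$, and index $K$ of the standard vectors $e_t$ by the field $\F_K$. Each of the $K^3$ polynomials $P(t)=c_3t^3+c_5t^5+c_7t^7$ over $\F_K$ gives the vectors
\[
\frac1k\sum_{t\in\F_K}(-1)^{\Tr(P(t)+ct)}e_t,\qquad c\in\F_K .
\]
These form a block, because $t\mapsto(-1)^{\Tr(ct)}$ runs over the characters of the additive group. There are enough blocks, since $(m-D)/K\le K^3$.

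The inner product of two distinct vectors of this kind is $K^{-1}\sum_t(-1)^{\Tr R(t)}$, where $R$ has odd degree at most $7$. Weil's bound \cite[Theorem 5.38]{LN} states that $|\sum_t(-1)^{\Tr R(t)}|\le(\deg R-1)\sqrt K$ for $R$ of odd degree. This proves (i).

\emph{Step 3: The case $m>K^4$.} Let $Q$ be the least power of two with $KQ^3\ge m$. Then $Q>K$ and $KQ^3<8m$. Take $KQ\le D<KQ+K$. We have $D^2\le4K^2Q^2\le32m$, and hence $D\le m/2$.

Fix $T\subset\F_Q$ with $|T|=K$, and index $KQ$ of the standard vectors by $T\times\F_Q$. Each of the $Q^3$ polynomials $P$ of degree at most $2$ gives a block on its graph $\{(t,P(t)):t\in T\}$. There are enough blocks, since $(m-D)/K\le Q^3$. Two graphs share at most two points, so vectors from different blocks have inner product at most $2/K$ in modulus. This proves (i).
\end{proof}

After a small perturbation, a relation no longer sums to zero. It sums to a small vector that we can prescribe. We use this freedom twice: first to carry out an orthonormalization a few terms at a time, and then to store the rest of the library.

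\begin{proposition}\label{prop:upper}
Every library of $m$ functions has an adapted basis with coherence at most $\eta$ and inflation at most $C\min\{m,\eta^{-1}+m^{-1}\eta^{-4}\}$, where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
An orthonormal basis of the span has inflation at most $m$. Let $k$ be the power of two with $6/\eta<k\le12/\eta$, and let $K=k^2$. If $m<4K$, then $m<16k^4/m$ and the orthonormal basis suffices. So assume $m\ge4K$.

\emph{Step 1: The unperturbed family.} Take $D$ from Lemma~\ref{lem:frame}. Choose an orthonormal basis $e_1,\dots,e_D$ of $E=\spn\{\psi_1,\dots,\psi_D\}$ and use it to identify $E$ with $\R^D$. The lemma gives a linear map $\Phi_0:\R^m\to E$ whose columns are unit vectors with coherence less than $\eta$.

Let $u_1,\dots,u_D$ be the coordinate vectors of $\R^m$ with $\Phi_0u_j=e_j$. Together with the $m-D$ short relations of the lemma, they form a basis of $\R^m$.

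\emph{Step 2: The first $D$ functions.} Put $L=\lfloor(m-D)/D\rfloor$, so that $L\ge m/(4D)$. Split $\{1,\dots,D\}$ into sets $I_1,\dots,I_L$, possibly empty, of size at most
\[
h=\lceil D/L\rceil\le1+4D^2/m .
\]
For $i\le D$ and $l\le L$ define the partial sums
\[
z_{il}=\sum_{j\in I_1\cup\dots\cup I_l}\langle\psi_i,e_j\rangle e_j,
\qquad\text{so that } z_{iL}=\psi_i .
\]
Label $DL$ of the short relations as $\rho_{il}$, and put $\rho_{i0}=0$. Define a linear map $\Phi_\varepsilon:\R^m\to E$ by
\[
\Phi_\varepsilon u_j=e_j,\qquad\Phi_\varepsilon\rho_{il}=\varepsilon z_{il},\qquad\Phi_\varepsilon\rho=0\ \text{ for each unlabelled short relation }\rho .
\]
Then $\Phi_\varepsilon\to\Phi_0$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that the columns of $\Phi_\varepsilon$ are nonzero and, after normalization, have coherence less than $\eta$.

For $i\le D$ the vector $a_i=\varepsilon^{-1}\rho_{iL}$ satisfies $\Phi_\varepsilon a_i=\psi_i$. The kernel of $\Phi_\varepsilon$ contains the unlabelled short relations and the vectors
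\[
\rho_{il}-\rho_{i,l-1}-\varepsilon\sum_{j\in I_l}\langle\psi_i,e_j\rangle u_j,\qquad i\le D,\quad l\le L .
\]
Call these $m-D$ kernel vectors $a_{D+1},\dots,a_m$. Modulo the $u_j$, they arise from the short relations by a triangular substitution with unit diagonal, so they are independent. The images of $a_1,\dots,a_D$ are independent too. Hence $a_1,\dots,a_m$ is a basis of $\R^m$, and each of its members has at most $4k+h$ nonzero entries.

\emph{Step 3: The remaining functions.} For $\tau>0$ define $\Phi_{\varepsilon,\tau}$ by
\[
\Phi_{\varepsilon,\tau}a_i=\psi_i\quad(i\le D),\qquad\Phi_{\varepsilon,\tau}a_i=\tau\psi_i\quad(i>D).
\]
This is an isomorphism from $\R^m$ onto $\spn\cL_0$, and it tends to $\Phi_\varepsilon$ as $\tau\to0$. For small $\tau$ its normalized columns are an adapted basis with coherence less than $\eta$. In this basis the coefficients of $\psi_i$ have the same support as $a_i$. The inflation is therefore at most
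\[
4k+h\le4k+1+\max\{16k^4/m,\,128\}.
\]
Since $k\le12/\eta$, the proposition follows.
\end{proof}

\emph{Limitation.} The basis just constructed is incoherent but nearly dependent, and we do not propose it as a numerical method. It shows that the lower bounds are sharp. It also shows that small coherence with bounded inflation is available for every library, so by itself it says nothing about the dynamics.

\section{Adaptation under basis extension}

\subsection{The exact threshold}

We now allow functions outside the span and keep track of the sparsity level. For integers $1\le s\le S$, call an extended basis \emph{$(s,S)$-preserving} if every function that is $s$-sparse in $\cL_0$ is $S$-sparse in it. Define
\[
\eta_*(s,S)=\sup_{\mu,\,\cL_0}\ \inf\{\eta(\cL):\cL\text{ is }(s,S)\text{-preserving}\},
\]
where the supremum is over libraries of all sizes.

\begin{theorem}[Optimal blind coherence]\label{thm:ext}
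For all $1\le s\le S$,
\[
\eta_*(s,S)=\frac1{2\lfloor S/s\rfloor-1}.
\]
\end{theorem}

With the support known, \cite{NRP} obtains $S=s$ and coherence tending to zero. Without it, no coherence bound below $1$ can be guaranteed unless $S\ge2s$. Moreover, $(2S-1)\eta_*(s,S)\ge1$ in all cases, with equality for $s=1$. For a node with one input, blind adaptation reaches the boundary of condition \eqref{eq:DE} and cannot cross it.

\begin{proof}
Let $r=\lfloor S/s\rfloor$ and $\eta=1/(2r-1)$, and normalize the $\psi_i$. If $r=1$, the library itself gives the upper bound. Suppose $r\ge2$.

The space $L_2(\mu)$ has infinite dimension. For each $i$ we can therefore choose unit vectors $e_{i1},\dots,e_{ir}$ with mutual inner products $-1/(r-1)$, in subspaces orthogonal to each other and to $\cL_0$. They are the vertices of a regular simplex, and their only relation is $\sum_je_{ij}=0$. Put
\[
\phi_{ij}=\sqrt\eta\,\psi_i+\sqrt{1-\eta}\,e_{ij}.
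\]
These unit vectors are linearly independent, and $\sum_j\phi_{ij}=r\sqrt\eta\,\psi_i$. Thus the inflation is at most $r$, and the basis is $(s,S)$-preserving. Two of its members with the same $i$ have inner product $\eta-(1-\eta)/(r-1)=-\eta$. Members with indices $i\ne i'$ have inner product $\eta\langle\psi_i,\psi_{i'}\rangle$. Hence $\eta_*(s,S)\le\eta$.

For the lower bound, take $0<\eta'<\eta$ and put $\delta=(2r-1)\eta'<1$. By \eqref{eq:gersh}, a basis with coherence at most $\eta'$ has $\delta_{2r}\le\delta$. Proposition~\ref{prop:tree} below gives a library for which no such basis is $(s,S)$-preserving. Hence $\eta_*(s,S)\ge\eta'$.
\end{proof}

\subsection{A hierarchical network defeats every blind basis}\label{sec:tree}

Consider a rooted tree of depth $d$ in which every vertex other than a leaf has $b$ children. Each vertex $u$ carries a phase $\theta_u$. Write $o$ for the root, $u^-$ for the parent of $u$, and $u_0=o,u_1,\dots,u_l=u$ for the path to a vertex $u$ at level $l$. The equations are
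\begin{equation}\label{eq:tree}
\dot\theta_u=\nu_o+\sum_{j=1}^{l}\big(\nu_{u_j}-\beta_{u_j}\cos(\theta_{u_j}-\theta_{u_{j-1}})\big).
\end{equation}
We attach the node to be recovered as in Proposition~\ref{prop:real}(a), and take $\cL_0=\{\sin\theta_v:v\text{ a leaf}\}$. All of these terms belong to the Fourier library of \cite{NRP}.

\begin{proposition}\label{prop:tree}
Let $1\le s\le S$, $r=\lfloor S/s\rfloor$ and $0<\delta<1$. There is a network \eqref{eq:tree} of depth $d=S+1$, whose time-one map is ergodic for a positive analytic density, such that every $(s,S)$-preserving extended basis for $\cL_0$ has $\delta_{2r}(\cL)>\delta$.
\end{proposition}

Since $\delta_{2S}\ge\delta_{2r}$, this rules out the hypothesis of Cand\`es' theorem, however one tries to verify it. The conclusion persists for any library that contains $\cL_0$.

We use the sunflower lemma \cite{ER}. Given $S$ and $b_0$, there is $b$ such that any list of $b$ sets of size at most $S$ has $b_0$ members whose pairwise intersections are all equal. The common intersection is called the \emph{core}. What remains of each member is its \emph{petal}. The petals are disjoint and may be empty.

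\begin{proof}
Put $\gamma=1-\delta$ and $\kappa=\sqrt\gamma/36$. Fix an integer $b_0>s+(7/\sqrt\gamma)^{S+1}$, and take $b$ from the sunflower lemma.

\emph{Step 1: The Gram matrix.} Let $g_l=\sum_{j=0}^l\kappa^{2j}$, and let $\lambda_l=(g_{l-1}/g_l)^{1/2}\in(0,1)$ for $l\ge1$. For $u$ at level $l\ge1$, take $\nu_u>0$ and $\beta_u=2\lambda_l\nu_u/(1+\lambda_l^2)$. The differences $\Delta_u=\theta_u-\theta_{u^-}$ decouple:
\[
\dot\Delta_u=\frac{\nu_u}{1+\lambda_l^2}\,\big(1+\lambda_l^2-2\lambda_l\cos\Delta_u\big).
\]
This circle flow is conjugate to a rotation whose speed is proportional to $\nu_u$. Its invariant density is the Poisson kernel with parameter $\lambda_l$, under which $e^{\ii\Delta_u}$ has mean $\lambda_l$.

Choose the $\nu_u$ so that these speeds, $\nu_o$ and $2\pi$ are rationally independent. The time-one map is then ergodic for the product of the Poisson measures with the uniform measure in $\theta_o$. This product has a positive analytic density.

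Let $v,w$ be leaves whose last common ancestor is at level $l$. Since $\theta_o$ is uniform and independent of the differences, $\cos(\theta_v+\theta_w)$ has mean zero. Therefore
\[
2\int\sin\theta_v\sin\theta_w\,d\mu=\int\cos(\theta_v-\theta_w)\,d\mu=\prod_{j=l+1}^d\lambda_j^2=\frac{g_l}{g_d}.
\]
The rescaled functions $\psi_v=\sqrt{2g_d}\,\sin\theta_v$ thus have the same Gram matrix as the vectors $\sum_{j=0}^d\kappa^je_{v_j}$, where $(e_u)$ is any orthonormal family indexed by the vertices. Because $L_2(\mu)$ has infinite dimension, we can choose the $e_u$ in $L_2(\mu)$ so that the two families coincide. For every vertex $u$ at level $l$, set
\[
\psi_u=\sum_{j=0}^l\kappa^je_{u_j}.
\]
If $v$ is a child of $u$, then $\psi_v=\psi_u+\kappa^{l+1}e_v$.

\emph{Step 2: The inductive claim.} Suppose that $\cL$ is $(s,S)$-preserving and $\delta_{2r}(\cL)\le\delta$. Then
\begin{equation}\label{eq:rip}
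\sqrt\gamma\,\|c\|\le\|\Phi c\|\le\sqrt2\,\|c\|\qquad\text{if $c$ has at most $2r$ nonzero entries.}
\end{equation}
For a leaf $v$, let $J_v\subset\cL$ be the set of functions that appear in the expansion of $\psi_v$. A generic combination of $s$ leaves uses every function in the union of their sets. So each such union has at most $S$ elements.

We claim that each vertex $u$, at level $l$, has a set $J_u$ that is contained in the set of some leaf at or below $u$ and satisfies
\begin{equation}\label{eq:claim}
|J_u|\le l-1,\qquad\dist(\psi_u,\spn J_u)\le\kappa^l/4 .
\end{equation}
This holds at the leaves, where $l=S+1$. At the root it is absurd. It therefore suffices to deduce the claim for $u$ from the claim for its children.

\emph{Step 3: The core is smaller.} Choose $b_0$ children $v$ of $u$ whose sets $J_v$ form a sunflower with core $J$. Let $E=\spn(J\cup\{\psi_u\})$, so $\dim E\le S+1$.

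We have $|J|\le l$. If $|J|=l$, then $J_v=J$ for all the chosen children. By \eqref{eq:claim} for $v$, each vector $e_v=\kappa^{-l-1}(\psi_v-\psi_u)$ then lies within $1/4$ of $E$. These vectors are orthonormal, so
\[
\tfrac{15}{16}\,b_0\le\sum_v\|P_Ee_v\|^2\le S+1 .
\]
This contradicts the choice of $b_0$. Hence $|J|\le l-1$.

\emph{Step 4: The core still approximates.} Fewer than $s$ petals have more than $r$ elements. Otherwise the sets of $s$ distinct leaves would have a union of size at least $s(r+1)>S$. Discard the children with these large petals. For each remaining child write
\[
\psi_v=x_v+\Phi c_v+y_v,
\]
where $x_v\in\spn J$, the vector $c_v$ is supported on the petal, and $\|y_v\|\le\kappa^{l+1}/4$. Then
\begin{equation}\label{eq:petal}
\Phi c_v=(\psi_u-x_v)+\kappa^{l+1}e_v-y_v ,
\end{equation}
and so $\dist(\Phi c_v,E)\le\frac54\kappa^{l+1}$.

Call $v$ \emph{heavy} if $\|c_v\|\ge5\kappa^{l+1}/\sqrt\gamma$. For heavy children, the vectors $\Phi c_v/\|c_v\|$ lie within $\sqrt\gamma/4$ of $E$. The petals are disjoint and have at most $r$ elements. By \eqref{eq:rip}, these vectors therefore have norm at most $\sqrt2$ and mutual distances at least $\sqrt{2\gamma}$. Their projections onto $E$ are $\sqrt\gamma/2$-separated points in a ball of radius $\sqrt2$. Comparing volumes, the number of heavy children is at most
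\[
(1+4\sqrt2/\sqrt\gamma)^{S+1}\le(7/\sqrt\gamma)^{S+1}.
\]
By the choice of $b_0$, some remaining child $v$ is not heavy. For this child, \eqref{eq:rip} and \eqref{eq:petal} give
\[
\dist(\psi_u,\spn J)\le\|\psi_u-x_v\|\le\Big(\frac54+\frac{5\sqrt2}{\sqrt\gamma}\Big)\kappa^{l+1}\le\frac{9\kappa^{l+1}}{\sqrt\gamma}=\frac{\kappa^l}4 .
\]
Thus $J_u=J$ satisfies \eqref{eq:claim}, which completes the induction.
\end{proof}

\section{Conclusions}

We asked how much of basis adaptation survives when the support is unknown. Small coherence survives for every library. Within the span, it costs a factor of at most order $\eta^{-2}$ in sparsity, and of order $\eta^{-1}$ for long libraries. The recovery guarantee does not survive: even with arbitrary extra functions, the best coherence that can be guaranteed is $1/(2\lfloor S/s\rfloor-1)$, which violates \eqref{eq:DE}. A guarantee of this kind must therefore use information about the support, as in \cite{NRP}, or a hypothesis on the measure or the library, as in \cite{PRS}.

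Our examples are ill-conditioned, and the hierarchical network is very large compared with $S$. The optimal trade-off under a bound on the condition number remains open. So does the sharp constant in Theorem~\ref{thm:span} as $m\to\infty$.

\appendix

\section{Proof of Proposition~\ref{prop:real}}\label{app}

(a) The enlarged flow acts by rotations on the fibres, so it preserves $\mu$. Its time-one map is
\[
(\theta,\varphi)\mapsto\big(T\theta,\ \varphi+\omega+\tilde F(\theta)\big),\qquad\tilde F(\theta)=\int_0^1F(\theta(t))\,dt ,
\]
where $T$ is the time-one map of the original flow. Expand an invariant function in $L_2(\mu)$ as $\sum_ju_j(\theta)e^{\ii j\varphi}$. Then
\[
e^{\ii j\tilde F}\,u_j\circ T=e^{-\ii j\omega}u_j .
\]
The function $u_0$ is constant, because $T$ is ergodic. If $u_j\ne0$ for some $j\ne0$, then $e^{-\ii j\omega}$ is an eigenvalue of the unitary operator $u\mapsto e^{\ii j\tilde F}\,u\circ T$. This operator does not depend on $\omega$ and acts on a separable space, so it has countably many eigenvalues. Only countably many $\omega$ are therefore exceptional.

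\medskip
\noindent(b) Let $x(\theta)=(\sin\theta_1,\dots,\sin\theta_m)^{\top}$. Let $\mathcal M$ be the set of matrices $\int xx^{\top}\varrho\,d\theta$, where $\varrho$ ranges over positive analytic probability densities on $\T^m$. This set is convex. Smoothing by Poisson kernels shows that its closure contains $\int xx^{\top}d\sigma$ for every probability measure $\sigma$.

The map $x$ takes every value in the Euclidean unit ball. By the spectral theorem, the closure of $\mathcal M$ thus contains all positive semidefinite matrices of trace at most $1$. A convex set in finite dimension contains the interior of its closure. Hence $\mathcal M$ contains $G/(2\,{\rm tr}\,G)$. Let $\varrho$ be a corresponding density.

Take $\nu\in\R^m$ with rationally independent entries. The flow $\dot\theta=\nu/\varrho(\theta)$ is analytic and preserves $\mu_0=\varrho\,d\theta$. It has the same orbits as the linear flow with velocity $\nu$, so it is ergodic. The time-$t$ map of an ergodic flow is ergodic for all but countably many $t$ \cite{PS}. After rescaling $\nu$, the time-one map is ergodic. \qed

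\end{document}
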